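# The Price of Graph Cluster Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph cluster randomization (GCR) and its randomized version (RGCR) are standard designs for estimating the global average treatment effect under network interference. They have been compared mainly through variance upper bounds for particular clustering algorithms. We ask how much each scheme loses against the best possible experiment on the same network, when its clusterings and its estimator are chosen optimally.

For networks with maximum degree $d$ and restricted growth coefficient $\kappa$, we determine the worst-case ratio of mean squared errors. With a fixed clustering it is exponential in $\min\{d,\kappa^2\}$, up to a factor $\log d$ in the exponent. With a random clustering and independent cluster assignments it is $\kappa$, up to a factor $\log^2\kappa$. With a random clustering and complete randomization it is one. In particular, on some connected networks two oppositely assigned clusters give mean squared error $O(n^{-1/2})$, while every random clustering with independent assignments gives $\Omega(1/\log^2 n)$ with every estimator.

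We also show that, on every network, optimizing Horvitz–Thompson estimation under RGCR with independent assignments is equivalent, up to absolute constants, to a geometric problem about random packings.

## 1 Introduction

The global average treatment effect (GATE) compares the mean response of a population under universal treatment with its mean response under universal control. If each response may depend arbitrarily on the treatments in a node's neighborhood, then a node is informative only when its whole neighborhood lies in one arm. Cluster designs try to make this happen often.

Ugander, Karrer, Backstrom and Kleinberg [18] assigned treatments to the clusters of a fixed partition. With fair coins, their variance bound contains the factor $2^{\kappa^3}$ for regular graphs and $2^{\kappa^6}$ in general. Ugander and Yin [19] made the partition random and obtained a bound polynomial in $\kappa$. They also observed that a random partition permits *complete randomization*, in which clusters are paired and the members of a pair receive opposite treatments.

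These upper bounds leave the strength of the schemes undetermined. A better fixed partition might remove the exponential factor. A better random partition might match every other design. We show that both possibilities fail, and by how much.

**The price of a scheme.** Let $R^*(G)$ be the minimax mean squared error on a graph $G$, over all designs and estimators. Let $R_{\rm fix}$, $R_{\rm ind}$ and $R_{\rm com}$ be the corresponding risks for GCR, RGCR with independent randomization, and RGCR with complete randomization. The *price* of a scheme $\mathcal S$ is
$$
\Pi_{\mathcal S}(d,\kappa)=\sup_G \frac{R_{\mathcal S}(G)}{R^*(G)},
$$
where $G$ has maximum degree at most $d$ and growth coefficient at most $\kappa$.

**Theorem 1.** *There are absolute constants $c,C,\kappa_0>0$ such that, for $\kappa_0\le\kappa\le d$, the prices obey the following bounds.*

| scheme | lower bound | upper bound |
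|---|---|---|
| GCR | $2^{c\min\{d,\kappa^2\}}$ | $2^{C\min\{d,\kappa^2\log d\}}$ |
| RGCR, independent | $c\,\kappa/\log^2\kappa$ | $56\,\kappa$ |
| RGCR, complete | $1$ | $1$ |

The main contributions are the first two lower bounds, which hold for all clusterings and all estimators, and the first upper bound. The second upper bound is essentially a consequence of [11, 12]. The last row follows from a short symmetry argument.

**Random decompositions.** The link in [19] between low-variance experiments and random metric decompositions is left at the level of intuition. Theorem 4 makes it an equivalence. With independent randomization, the best Horvitz–Thompson (HT) variance is within absolute constants of the best variance for estimating a population mean from a weighted sample whose nodes are pairwise at distance at least three. Clusters of radius one attain it.

**Related minimax results.** Kandiros, Pipis, Daskalakis and Harshaw [12] achieved variance $O(\lambda^*/n)$, where $\lambda^*$ is the spectral radius of the two-hop graph. Kandiros, Harshaw and Sävje [11] introduced $R^*$ and proved general lower and upper bounds. Karwa and Airoldi [13] formulated minimax problems over restricted classes of designs, and showed that GCR is rate optimal when $\kappa$ is constant. Theorem 1 concerns the dependence on $\kappa$, which exceeds 100 in every Facebook network tabulated in [19]. We know of no earlier separation between $R_{\rm ind}$ and $R^*$ by an unbounded factor.

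**Sources of the techniques.** Our thinning step adapts the proposal-and-priority rule of [12]; see also [13]. The example for independent randomization is a random 2-lift [4] of a projective plane. It is inspired by Ramsey constructions that split the lines of a geometry at random [6, 15], and its analysis uses Kleitman's argument for unions of intersecting families [14]. Our fixed clustering is a sparse partition in the sense of [10]. It combines CKR partitioning [5] with the local lemma, a tool used for bounded geometries in [9].

**Paper roadmap.** Section 2 gives definitions and two elementary lower bounds. Section 3 relates RGCR to random packings. Section 4 compares independent and complete randomization, and Section 5 treats fixed clusterings. Section 6 concludes. The longer proofs appear in the appendix.

## 2 Preliminaries

### 2.1 Networks and growth

Let $G=(V,E)$ have $n$ nodes and maximum degree $d_{\max}$, and let $B_r(i)$ be the ball of radius $r$ around $i$. The growth coefficient is at most $\kappa$ if $|B_{r+1}(i)|\le\kappa|B_r(i)|$ for all $i$ and all $r\ge1$. Set $H_{ij}=\mathbf 1\{\operatorname{dist}(i,j)\le2\}$. The largest eigenvalue of $H$ satisfies
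$$
1\le\lambda^*\le(d_{\max}+1)\kappa .
$$
A *packing* is a set of nodes with pairwise distances at least three. The letters $c,C$ denote positive absolute constants.

### 2.2 Responses and risk

The response $Y_i(\mathbf z)$ depends only on the restriction of $\mathbf z\in\{0,1\}^n$ to $B_1(i)$. The GATE is $\tau=n^{-1}\sum_i\tau_i$, where $\tau_i=Y_i(\mathbf 1)-Y_i(\mathbf 0)$. For an arm $\mathbf z\in\{\mathbf 0,\mathbf 1\}$, let $E_i^{\mathbf z}$ be the event that the assignment $\mathbf Z$ agrees with $\mathbf z$ on $B_1(i)$. We then call $i$ *exposed* to $\mathbf z$.

An *experiment* consists of a random assignment and an estimator. The estimator may use all observed responses and all the randomness of the design. Its *risk* is the supremum of $\mathbb E(\hat\tau-\tau)^2$ over responses satisfying
$$
\frac1n\sum_iY_i(\mathbf 1)^2\le1,\qquad \frac1n\sum_iY_i(\mathbf 0)^2\le1 .
$$
The infimum of the risk over all experiments is $R^*(G)$. Our two separations use only responses in $\{0,1\}$, so they also hold in the bounded model of [19].

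### 2.3 Three schemes

Under *independent randomization*, clusters are treated independently with a common probability $p$. Under *complete randomization*, clusters are sorted by size and paired consecutively, with ties broken by the designer. Independent fair coins select one treated cluster from each pair and assign any unpaired cluster.

We minimize the risk over all estimators and the following designs:

- $R_{\rm fix}$: one fixed clustering, with either kind of randomization;
- $R_{\rm ind}$: any distribution of clusterings, with independent randomization and any $p$;
- $R_{\rm com}$: any distribution of clusterings, with complete randomization.

As in [19], clusters need not be connected.

### 2.4 Two lower bounds

The first lemma is a form of the two-point arguments in [11, 13].

**Lemma 2.** *If an experiment has risk $D/n$, then $d_{\max}+1\le2D$, and fewer than $2D$ nodes satisfy $|B_2(i)|>8D^2$.*

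The second is a standard Bayesian calculation. A *group* consists of an arm and $M$ disjoint *blocks* of $b$ nodes each. A block is *seen* if one of its nodes is exposed to the group's arm. Define
$$
v(M,s)=\frac{(M-s)(M+2)}{6(s+2)},
$$
which is convex and decreasing in $s$.

**Lemma 3.** *Fix groups $g$, with parameters $M_g,b_g$, such that groups with the same arm are disjoint. Let $s_g$ be the number of seen blocks in $g$. Every experiment has risk at least*
$$
\frac1{n^2}\sum_g b_g^2\,\mathbb E\,v(M_g,s_g),
$$
*even for responses in $\{0,1\}$.*

## 3 RGCR and random packings

Fix $p\in(0,1)$ and a random clustering $\mathbf C$ with independent randomization. An estimator is of *HT type* if it equals $\hat\mu(\mathbf 1)-\hat\mu(\mathbf 0)$, where
$$
\hat\mu(\mathbf z)=\frac1n\sum_i w_i^{\mathbf z}\,
\frac{\mathbf 1\{E_i^{\mathbf z}\}\,Y_i(\mathbf z)}{\mathbb P(E_i^{\mathbf z}\mid\mathbf C)} .
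$$
The weights are nonnegative, have mean one, and are drawn together with $\mathbf C$ before the treatment coins. The estimator of [19] uses $w_i^{\mathbf z}=\mathbb P(E_i^{\mathbf z}\mid\mathbf C)/\mathbb P(E_i^{\mathbf z})$. Let $R_{\rm HT}\ge R_{\rm ind}$ be the infimum of the risk over all such experiments.

A *weighted packing* is a nonnegative random vector with finite second moments whose support is always a packing. Define
$$
\rho(G)=1+\inf\{\lambda_{\max}(\operatorname{Cov}w): w\text{ is a weighted packing and }\mathbb Ew=\mathbf 1\}.
$$
This definition involves neither treatments nor exposures.

**Theorem 4.** *The following hold on every graph.*

*(a) We have $\rho/(8n)\le R_{\rm HT}\le4\rho/n$. The upper bound uses only singletons and balls of radius one as clusters.*

*(b) For an arbitrary design with positive exposure probabilities, put*
$$
W_i=\frac{\mathbf 1\{E_i^{\mathbf 1}\}}{\mathbb P(E_i^{\mathbf 1})}-\frac{\mathbf 1\{E_i^{\mathbf 0}\}}{\mathbb P(E_i^{\mathbf 0})}.
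$$
*If $\mathbb E[W_iW_j]\ge0$ for all $i,j$, then its HT estimator has risk at least $\rho/(2n)$.*

For estimators of HT type, larger clusters therefore gain at most a constant factor over suitably randomized ego clusters [16]. By part (b), an HT estimator can gain more only through negative correlations.

The proof converts any good weighting into a packing.

**Lemma 5.** *Let $w$ be a nonnegative random vector with $\operatorname{Cov}w\preceq\alpha I$ and*
$$
\mathbb E\sum_{i,j}H_{ij}w_iw_jx_ix_j\le\beta\|x\|^2\quad\text{for all }x\ge0 .
$$
*For every $\varepsilon>0$ there is a weighted packing $w'$ with $\mathbb Ew'=\mathbb Ew$ and $\operatorname{Cov}w'\preceq(\alpha+6\beta+\varepsilon)I$.*

Taking $w=\mathbf 1$ gives $\rho\le1+6\lambda^*$, which recovers the rate of [12] within RGCR. The parameter $\rho$ can be much smaller. On the $d$-dimensional hypercube, $\lambda^*>d^2/2$, while random codes give $\rho\le8d+1$ (see the appendix).

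Combining Lemma 5 with the trimming idea of [11] bounds the loss from independent randomization.

**Theorem 6.** *On every graph,*
$$
R_{\rm ind}\le\frac{28\lambda^*}{n},\qquad
R_{\rm ind}\le56\,\kappa R^*,\qquad
nR_{\rm ind}\le224\,(nR^*)^2 .
$$

## 4 Independent versus complete randomization

**Theorem 7.** *On every graph $R_{\rm com}=R^*$, and clusterings with at most two clusters suffice.*

*Proof.* Draw $\mathbf Z$ from any experiment and use its level sets as clusters. Complete randomization assigns $\mathbf Z$ or $\mathbf 1-\mathbf Z$ with equal probability. In the first case apply the original estimator. In the second case apply it as if $\mathbf Z$ had been assigned, and negate the result. This runs the original experiment on $Y_i'(\mathbf z)=Y_i(\mathbf 1-\mathbf z)$, which is admissible and has GATE $-\tau$. The risk does not increase. ∎

The next result shows that independent coins cannot imitate this pairing.

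**Theorem 8.** *For every sufficiently large prime $q$ and all integers $b,m\ge1$, there is a regular graph with*
$$
n=4(q^2+q+1)bm,\qquad d+1=b(q+2),\qquad \kappa\le q+1,
$$
*on which the following hold.*

*(a) An RGCR design with $2m$ connected clusters of equal size and complete randomization has HT risk at most $C(d+1)/n$. Its HT and Hájek estimators coincide.*

*(b) Every RGCR design with independent randomization, with any estimator, has risk at least*
$$
c\,\frac{(d+1)\,q}{n\log^2q}.
$$
*The same bound holds if the clustering always has at least $128q(d+1)$ clusters and their assignments are exchangeable given the clustering.*

The last sentence covers the common practice of treating a uniformly random half of many clusters. With $b=1$, the theorem shows that all three bounds of Theorem 6 are tight up to $\log^2q$.

With $b=m=1$ the graph is connected, and the two risks are $O(n^{-1/2})$ and $\Omega(1/\log^2n)$. Thus the curse of large clusters, proved in [19] for arcs of a cycle, does not extend to all networks. Here two connected clusters are rate optimal.

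The graph is built from a double cover of the incidence graph of a projective plane. If both arms contain many exposed nodes above points of the plane, then nearly all of those nodes lie along one line, with the two arms on opposite sheets. This divides the informative sets of treated clusters into two intersecting families. Independent coins miss both families with probability at least $1/4$, whatever the clustering.

## 5 The curse of a fixed clustering

Define *2-hop-max* by giving the nodes independent uniform marks and labeling each node $j$ by the node with the largest mark in $B_2(j)$. Nodes with the same label form a cluster.

**Theorem 9.** *Let*
$$
T=\min\left\{d_{\max}+1,\ \left\lceil\kappa^2\ln\!\big(e(d_{\max}+1)\kappa^5\big)\right\rceil\right\}.
$$
*Either the singleton clustering or some realization of 2-hop-max has every ball $B_1(i)$ meeting at most $T$ clusters. Consequently,*
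$$
R_{\rm fix}\le 2^{T+1}\kappa^5(d_{\max}+1)/n .
$$

This improves the exponent $\kappa^6$ when $\log d_{\max}=o(\kappa^4)$, and the exponent $\kappa^3$ for regular graphs when $\log d_{\max}=o(\kappa)$. The power $\kappa^2$ cannot be lowered.

**Theorem 10.** *For every integer $k\ge4$ there is a graph with $d_{\max}\le4k^2$ and $\kappa\le3k+1$ on which*
$$
R_{\rm fix}\ge\frac{2^{k^2/16}}{192\,n},\qquad R_{\rm ind}\le\frac{448\,k^3}{n}.
$$

The graph is locally a product of two trees, with an extra node inside every square. The extra nodes create no shortcuts, so the growth coefficient remains $O(k)$. However, each vertex of the product touches $k^2$ squares, and no small cluster can group these squares efficiently.

A mixture of $K$ fixed clusterings has risk at least $R_{\rm fix}/K$, as one sees by conditioning on its most likely clustering. On these graphs, exponentially many clusterings must therefore be mixed to remove the exponential loss.

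## 6 Conclusion

Randomizing the clustering reduces the worst-case price from exponential to linear in $\kappa$. Pairing clusters removes the remaining linear factor. No choice of estimator can replace either step.

The logarithmic gaps in Theorem 1 remain open. Our separating networks are specially constructed, and we do not claim that typical social networks attain these prices. Theorems 4 and 7 also do not give efficient algorithms for finding an optimal distribution of clusterings.

## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.

[2] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12, 1963.

[3] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

[4] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.

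[5] G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34, 2005.

[6] D. Conlon. A sequence of triangle-free pseudorandom graphs. *Combin. Probab. Comput.* 26, 2017.

[7] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.

[8] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[9] A. Gupta, R. Krauthgamer and J. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 2003.

[10] L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *STOC*, 2005.

[11] V. Kandiros, C. Harshaw and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

[12] V. Kandiros, C. Pipis, C. Daskalakis and C. Harshaw. The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908, 2024.

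[13] V. Karwa and E. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

[14] D. Kleitman. Families of non-disjoint subsets. *J. Combin. Theory* 1, 1966.

[15] S. Mattheus and J. Verstraete. The asymptotics of $r(4,t)$. *Ann. of Math.* 199, 2024.

[16] G. Saint-Jacques, M. Varshney, J. Simpson and Y. Xu. Using ego-clusters to measure network effects at LinkedIn. arXiv:1903.08755, 2019.

[17] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[18] J. Ugander, B. Karrer, L. Backstrom and J. Kleinberg. Graph cluster randomization: Network exposure to multiple universes. *KDD*, 2013.

[19] J. Ugander and H. Yin. Randomized graph cluster randomization. *J. Causal Inference* 11, 2023. arXiv:2009.02297.

## Appendix: Proofs

### Proof of Lemma 2

Fix a nonempty set $A$ and an arm $\mathbf z$. Consider two response functions in which nodes of $A$ exposed to $\mathbf z$ respond with $+\sqrt{n/|A|}$ or $-\sqrt{n/|A|}$, respectively, and all other responses vanish. Their GATEs are $\pm\sqrt{|A|/n}$. They produce identical data when no node of $A$ is exposed to $\mathbf z$. Averaging the two squared errors gives
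$$
|A|\;\mathbb P(\text{no node of }A\text{ is exposed to }\mathbf z)\le D. \tag{1}
$$

No node of $B_1(i)$ is exposed to the arm opposite to $Z_i$. Hence $|B_1(i)|\le2D$, and in particular $D\ge1/2$.

On $E_i^{\mathbf 1}$, no node of $B_2(i)$ is exposed to control. By (1), $|B_2(i)|>8D^2$ implies $\mathbb P(E_i^{\mathbf 1})<1/(8D)$. Suppose there were $\lceil2D\rceil\le4D$ such nodes. With probability greater than $1/2$, none of them would be exposed to treatment, contradicting (1). ∎

### Proof of Lemma 3

Independently for each group, draw $\theta$ uniformly from $[0,1]$ and give its blocks conditionally independent Bernoulli$(\theta)$ values. A node exposed to the group's arm responds with its block's value. All other responses are zero.

Condition on the randomness of the design. The data reveal exactly the values of the seen blocks. Suppose a group has $s$ seen blocks, of which $j$ have value one. The sum of its unseen values is beta-binomial, with variance
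$$
\frac{(M-s)(M+2)(j+1)(s-j+1)}{(s+2)^2(s+3)}.
$$
Since $j$ is uniform on $\{0,\dots,s\}$, we have $\mathbb E[(j+1)(s-j+1)]=(s+2)(s+3)/6$. The expected posterior variance is therefore $v(M,s)$.

The groups remain independent under the posterior. The risk is at least the expected posterior variance of $\tau$, which is the stated sum. ∎

### Proof of Lemma 5

**Thinning a fixed vector.** Fix $a\ge0$ and put $s=Ha$. Order the support of $a$ by nonincreasing $s_i$, breaking ties by index. Let $P_i$ be the set of nodes in $B_2(i)$ that precede $i$.

Propose each node of the support independently with probability $\gamma_i=a_i/(2s_i)$. Accept $i$ if it is proposed and no node of $P_i$ is proposed. The accepted nodes form a packing. Moreover,
$$
\sum_{l\in P_i}\gamma_l\le\frac1{2s_i}\sum_{l\in P_i}a_l\le\frac12,
$$
so $i$ is accepted with probability at least $\gamma_i/2$. Let $\zeta_i$ be its acceptance indicator divided by this probability.

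We have $\operatorname{Var}\zeta_i\le4s_i/a_i$. For distinct nodes within distance two, $\operatorname{Cov}(\zeta_i,\zeta_j)=-1$. For all other pairs,
$$
0\le\operatorname{Cov}(\zeta_i,\zeta_j)
=\prod_{l\in P_i\cap P_j}(1-\gamma_l)^{-1}-1
\le2\sum_{l\in P_i\cap P_j}\gamma_l .
$$
Summing the three cases over the support gives
$$
\sum_{i,j}a_ia_j|\operatorname{Cov}(\zeta_i,\zeta_j)|
\le5\sum_ia_is_i+2\sum_l\gamma_ls_l^2=6\,a^{\top}Ha. \tag{2}
$$

**Thinning against a fixed matrix.** Let $X$ be positive definite and set $x_i=\sqrt{X_{ii}}$, so that $|X_{ij}|\le x_ix_j$. Given $w$, apply the construction to $a_i=w_ix_i$. Set $w_i'=w_i\zeta_i$ on the support of $w$, and $w_i'=0$ elsewhere. Then $\mathbb E[w'\mid w]=w$. The law of total covariance and (2) give
$$
\langle X,\operatorname{Cov}w'\rangle
\le\langle X,\operatorname{Cov}w\rangle+6\,\mathbb E[a^\top Ha]
\le(\alpha+6\beta)\operatorname{tr}X. \tag{3}
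$$

**Mixing.** Let $\mathcal K$ be the set of covariance matrices of weighted packings with mean $\mathbb Ew$. It is convex, since mixing distributions with a common mean averages their covariances. For a bilinear function on two convex sets, one of them compact, the infimum and supremum can be exchanged [17]. Thus
$$
\inf_{K\in\mathcal K}\lambda_{\max}(K)
=\sup_{X\succeq0,\ \operatorname{tr}X=1}\ \inf_{K\in\mathcal K}\langle X,K\rangle .
$$
Apply (3) to $X+\eta I$, use $\langle X,K\rangle\le\langle X+\eta I,K\rangle$, and let $\eta\downarrow0$. The right side is at most $\alpha+6\beta$. ∎

### Proof of Theorem 4

**Upper bound in (a).** Given a weighted packing $w$ with mean $\mathbf 1$, use the disjoint balls $B_1(i)$ with $w_i>0$ as clusters. Make the other nodes singletons. Take $p=1/2$ and $w^{\mathbf 1}=w^{\mathbf 0}=w$. Writing $u_i=Y_i(\mathbf 1)+Y_i(\mathbf 0)$, we have
$$
n\hat\tau=\sum_iw_i\big(\tau_i+(2Z_i-1)u_i\big).
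$$
Given $w$, the signs on its support are independent and fair. Let $\lambda=\lambda_{\max}(\operatorname{Cov}w)$. Then $\mathbb Ew_i^2\le1+\lambda$, so
$$
\operatorname{Var}(n\hat\tau)\le(1+\lambda)\sum_i(\tau_i^2+u_i^2)\le4n(1+\lambda). \tag{4}
$$
The estimator is unbiased, which proves $R_{\rm HT}\le4\rho/n$.

**Lower bound in (a).** Suppose the risk is $D/n$. By symmetry of the arms, assume $p\le1/2$. Write $w=w^{\mathbf 1}$, and let $T_i$ be the set of clusters meeting $B_1(i)$. Take $Y(\mathbf 1)=y$ and $Y(\mathbf 0)=0$. By scaling and conditioning on $(\mathbf C,w)$,
$$
D\|y\|^2\ge\operatorname{Var}(n\hat\tau)
=y^\top(\operatorname{Cov}w)y+\mathbb E\sum_{i,j}w_iw_jy_iy_j\big(p^{-|T_i\cap T_j|}-1\big).
$$
Both terms are nonnegative. Also $p^{-|T_i\cap T_j|}-1\ge H_{ij}$. The hypotheses of Lemma 5 therefore hold with $\alpha=\beta=D$. Taking $y$ to be a coordinate vector shows that $D\ge1$. Hence $\rho\le1+7D\le8D$.

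**Part (b).** Again let the risk be $D/n$. Set $w_i=|W_i|/2$, which has mean one. For $Y(\mathbf 1)=y$ and $Y(\mathbf 0)=-y$, we have $n\hat\tau=2w^\top y$. Thus $\operatorname{Cov}w\preceq(D/4)I$.

Nodes within distance two are never exposed to opposite arms, so $W_iW_j=4w_iw_j$ for those pairs. For $Y(\mathbf 1)=Y(\mathbf 0)=x\ge0$, the assumption gives
$$
D\|x\|^2\ge\sum_{i,j}\mathbb E[W_iW_j]x_ix_j\ge4\,\mathbb E\sum_{i,j}H_{ij}w_iw_jx_ix_j .
$$
In particular $D\ge4$. Lemma 5 now yields $\rho\le1+7D/4\le2D$. ∎

### The hypercube example

Choose $r$ with $2d\le2^r<4d$. Let $\Gamma$ be a uniformly random $r\times d$ matrix over $\mathbb F_2$ with distinct nonzero columns, and let $s\in\mathbb F_2^r$ be independent and uniform. Then $w_x=2^r\mathbf 1\{\Gamma x=s\}$ is a weighted packing with mean $\mathbf 1$. Expanding the indicator in characters shows that its covariance eigenvalues are
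$$
2^d\sum_{\alpha\ne0}\mathbb P(\Gamma^\top\alpha=\xi),\qquad \xi\in\mathbb F_2^d .
$$

Put $a=2^{r-1}$. In falling factorial notation, each probability equals $(a)_{|\xi|}(a-1)_{d-|\xi|}/(2a-1)_d$. The $i$th largest factor in the numerator is at most $(2a-i+1)/2$. Each probability is therefore at most $2^{-d}\cdot2a/(2a-d)\le2^{1-d}$. Every eigenvalue is at most $2^{r+1}<8d$. ∎

### Proof of Theorem 6

Theorem 4 and Lemma 5 give $nR_{\rm ind}\le4(1+6\lambda^*)\le28\lambda^*$. Lemma 2 gives $\lambda^*\le(d_{\max}+1)\kappa\le2\kappa nR^*$. These prove the first two bounds.

For the third, take any experiment with risk $D/n$, and let $U=\{i:|B_2(i)|>8D^2\}$. Apply Lemma 5 to the deterministic indicator of $V\setminus U$, with $\alpha=0$ and $\beta=8D^2$. The calculation (4) gives an RGCR estimator with variance at most $4(1+48D^2+\varepsilon)/n$.

Its squared bias is $(n^{-1}\sum_{i\in U}\tau_i)^2\le4|U|/n\le8D/n$, by Cauchy–Schwarz and Lemma 2. Since $D\ge1/2$,
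$$
nR_{\rm ind}\le4+192D^2+8D\le224D^2 .
$$
Let $D$ decrease to $nR^*$. ∎

### Proof of Theorem 8

**The graph.** The projective plane of order $q$ has $N=q^2+q+1$ points and $N$ lines. Give each incident pair $(x,\ell)$ an independent uniform sign $\sigma(x,\ell)$.

The graph $G_\sigma$ has *point nodes* $(x,s)$ and *line nodes* $(\ell,t)$, where $s,t\in\{\pm1\}$. Join them when $x\in\ell$ and $st=\sigma(x,\ell)$. This graph is $(q+1)$-regular and has girth at least six. Write $\mathcal N(u)$ for the neighbors of $u$, and $\bar u$ for $u$ with its sign reversed. For a set $A$ of point nodes, let $\pi(A)$ be its set of underlying points.

Replace each node by a clique of size $b$, and each edge by a complete bipartite graph. The graph $G$ consists of $m$ disjoint copies of the result. Every ball of radius at least one is $b$ times as large as the corresponding ball of $G_\sigma$, so $\kappa\le q+1$. The formulas for $n$ and $d$ give
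$$
\frac{2q(d+1)}n\le\frac1m\le\frac{4q(d+1)}n. \tag{5}
$$

Fix an edge of the incidence graph. The nonbacktracking paths of length at most two leading away from it reach $2(1+q+q^2)=2N$ distinct vertices, so they form a spanning tree. This tree lifts to two disjoint trees that together cover $G_\sigma$. If one has central edge $\{u,u'\}$, its non-leaves are exactly $\mathcal N(u)\cup\mathcal N(u')$. All neighbors of these nodes belong to the same tree.

Two point nodes *clash* if they are equal or have a common neighbor. For distinct points $x,y$ on a line $\ell$, the nodes $(x,s)$ and $(y,s')$ clash exactly when
$$
s\,\sigma(x,\ell)=s'\sigma(y,\ell). \tag{6}
$$

**Choice of signs.** Let $\Sigma$ be the signed $N\times N$ incidence matrix, and put $h=\lceil\log_2(32N^2)\rceil$. For large $q$, some choice of signs has the following properties.

1. We have $\|\Sigma\|\le C\sqrt q$.
2. For every pair of lifted trees above, each leaf has a neighbor in the other tree.
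3. For every nonempty set $A$ of point nodes, fewer than $|A|$ points $y\notin\pi(A)$ satisfy both of these conditions: at least $h$ lines through $y$ meet $\pi(A)$, and some node above $y$ clashes with no node of $A$.

For property 1, consider an $N\times N$ matrix with entries $a_{ij}g_{ij}$, where the $g_{ij}$ are independent standard Gaussians. By [3, Theorem 3.1], its expected norm is at most
$$
C\Big(\max_i\|a_{i\cdot}\|_2+\max_j\|a_{\cdot j}\|_2+\max_{i,j}|a_{ij}|\sqrt{\log N}\Big).
$$
Jensen's inequality applied to the magnitudes $|g_{ij}|$ gives the same bound for random signs. Thus $\mathbb E\|\Sigma\|\le C\sqrt q$. After doubling the constant, property 1 holds with probability at least $1/2$.

For property 2, condition on the signs of the tree edges. Each of the $q$ remaining edges at a leaf crosses between the two trees independently with probability $1/2$. A union bound gives failure probability at most $N(q+1)\cdot2q^2\cdot2^{-q}=o(1)$.

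For property 3, fix $A$ of size $a$. Fix also $a$ nodes above distinct points outside $\pi(A)$, each point lying on at least $h$ lines that meet $\pi(A)$. Condition on all signs at points of $\pi(A)$. By (6), avoiding every clash prescribes at least $ah$ other signs. The total failure probability is at most
$$
\sum_{a\ge1}(2N)^{2a}2^{-ah}\le\frac17 .
$$
We fix signs with all three properties.

**Proof of (a).** Independently in each copy, choose a uniform edge of the incidence graph. Use the two lifted trees, with their nodes replaced by cliques, as a pair of clusters.

By property 2, exactly the non-leaves are exposed. The central edge $\{u,u'\}$ of the treated tree is uniform in $G_\sigma$. Thus each node is exposed to each arm with probability $(q+1)/(2N)$, and the number exposed is constant. The HT and Hájek estimators both equal the difference between the means of the exposed nodes.

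Replace the responses in each clique by their average, which does not increase mean squares. Let $M$ be the unsigned incidence matrix, so that $MM^\top=M^\top M=qI+J$, where $J$ is the all-ones matrix. Splitting vectors into parts that are even and odd under sign reversal shows that the biadjacency matrix of $G_\sigma$ is orthogonally equivalent to $M\oplus\Sigma$. Its norm on vectors orthogonal to the constants is therefore at most $C\sqrt q$.

It follows that, for any function $f$ on one side of $G_\sigma$ and a uniform node $u$ on the other side,
$$
\operatorname{Var}\Big(\frac1{q+1}\sum_{i\in\mathcal N(u)}f_i\Big)\le\frac Cq\cdot\frac1{2N}\sum_if_i^2 .
$$
The estimator in one copy is half of a signed sum of four such averages. Its variance is at most $C/q$ times the sum of the two mean squares in that copy. The copies are independent and the estimator is unbiased, so the risk is at most $C/(qm)$. Now apply (5).

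**The structure of exposed sets.** Put $L=4h^2$. Call a set of point nodes *large* if it has at least $L$ elements. Call two sets *separated* if no node of one clashes with a node of the other.

**Lemma 11.** *If $A$ and $B$ are large and separated, there is a line node $u$ such that*
$$
|A\setminus\mathcal N(u)|<2h,\qquad |B\setminus\mathcal N(\bar u)|<2h .
$$
*The first inequality determines $u$ from $A$ alone.*

*Proof.* Each of $\pi(A)$ and $\pi(B)$ has at least $2h^2$ points. Choose $A'\subseteq A$ consisting of $h^2$ nodes above distinct points. At least $h^2$ points of $\pi(B)$ lie outside $\pi(A')$. By property 3, one of them, $y$, lies on fewer than $h$ lines that meet $\pi(A')$. These lines cover $\pi(A')$. Hence some line $\ell$ through $y$ contains $h$ points of $\pi(A')$. Let $A''$ be the corresponding $h$ nodes.

Every point off $\ell$ is joined to $\pi(A'')$ by $h$ distinct lines. Property 3 for $A''$ shows that fewer than $h$ points of $\pi(B)$ lie off $\ell$. In particular, at least $h$ lie on $\ell$. Applying the same argument to $h$ nodes of $B$ above these points shows that fewer than $h$ points of $\pi(A)$ lie off $\ell$.

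Each node above a point of $\ell$ is adjacent to exactly one of the two nodes above $\ell$. By separation, $A$ and $B$ cannot use the same one. Both contain nodes above points of $\ell$, so all such nodes of $A$ use one line node $u$, and all such nodes of $B$ use $\bar u$. This proves the inequalities.

If two distinct line nodes satisfied the first inequality, they would have at least $L-4h\ge2$ common neighbors. This contradicts the girth. ∎

We call the sign of $u$ the *type* of $A$. Large separated sets have opposite types.

**Proof of (b).** Fix any clustering of $G$ and one copy. For a set $\xi$ of clusters, let $A(\xi)$ consist of the point nodes whose cliques, together with all neighboring cliques, are covered by the clusters in $\xi$. If $\xi$ is the set of treated clusters, then $A(\xi)$ and $A(\xi^c)$ are the point nodes exposed to the two arms. Call $\xi$ *informative* if both are large.

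If $\xi$ and $\xi'$ are disjoint, then $A(\xi)$ and $A(\xi')$ are separated. Divide the informative sets into families $\mathcal F_+$ and $\mathcal F_-$ according to the type of $A(\xi)$. By Lemma 11, neither family contains two disjoint sets.

Let $\mathcal U_\pm$ consist of all supersets of members of $\mathcal F_\pm$. Neither $\mathcal U_+$ nor $\mathcal U_-$ contains a complementary pair, so each has probability at most $1/2$ under fair coins. By monotonicity, the same holds for $p\le1/2$. Harris's inequality [8] says that decreasing events are nonnegatively correlated under a product measure. Therefore
$$
\mathbb P(\xi\text{ is not informative})
\ge\mathbb P(\mathcal U_+^c)\,\mathbb P(\mathcal U_-^c)\ge\frac14. \tag{7}
$$
Informativeness is invariant under complementation, so (7) also holds for $p>1/2$.

Now suppose that $K$ cluster assignments are exchangeable. By [7, Theorem 3], the law of any $j$ of them is within total variation distance $4j/K$ of a mixture of i.i.d. laws. A copy meets at most $4Nb\le4q(d+1)$ clusters. For $K\ge128q(d+1)$, inequality (7) therefore holds with $1/8$ in place of $1/4$.

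These bounds hold for each clustering, and hence for any distribution of clusterings. Apply Lemma 3 with one group for every copy and arm, taking as blocks the $2N$ cliques of point nodes. In each copy, with probability at least $1/8$, one of the two groups has fewer than $L$ seen blocks. For large $q$ we have $L\le N$, and so $v(2N,L-1)\ge N^2/(6L)$. The risk is at least
$$
\frac{b^2}{n^2}\cdot\frac m8\cdot\frac{N^2}{6L}=\frac1{768\,Lm}.
$$
Since $L=O(\log^2q)$, equation (5) completes the proof. ∎

### Proof of Theorem 9

If $T=d_{\max}+1$, use singletons. Otherwise run 2-hop-max. Call $i$ *bad* if none of the $T$ largest marks in $B_3(i)$ belongs to $B_1(i)$. Since $|B_3(i)|\le\kappa^2|B_1(i)|$, this event has probability at most
$$
(1-\kappa^{-2})^T\le\frac1{e(d_{\max}+1)\kappa^5}.
$$
It is independent of the collection of bad events for nodes outside $B_6(i)$, and $|B_6(i)|\le(d_{\max}+1)\kappa^5$.

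The Lovász local lemma [1] states that events of probability at most $\eta$, each independent of all but $\Delta$ others, can all be avoided if $e\eta(\Delta+1)\le1$. Some realization therefore has no bad node.

For $j\in B_1(i)$, we have $B_1(i)\subseteq B_2(j)\subseteq B_3(i)$. The label of $j$ thus lies in $B_3(i)$, and its mark is at least the largest mark in $B_1(i)$. If $i$ is not bad, there are at most $T$ such labels.

In either clustering, nodes of a common cluster are within distance four in $G$. Use independent fair coins and write the HT estimator as $n^{-1}\sum_i\chi_i$. Then
$$
\mathbb E\chi_i^2\le2^T\big(Y_i(\mathbf 1)^2+Y_i(\mathbf 0)^2\big),
$$
and terms at distance greater than six are independent. Bounding every other covariance by the average of the two variances gives
$$
\operatorname{Var}\hat\tau\le\frac{\max_i|B_6(i)|}{n^2}\sum_i\mathbb E\chi_i^2
\le\frac{2^{T+1}\kappa^5(d_{\max}+1)}n .
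$$
This proves the theorem. ∎

### Proof of Theorem 10

**The graph.** Put $S=2^{k^2}$. Regular graphs of any degree and arbitrarily large girth exist [2]. Let $F$ be $k$-regular with girth greater than $S$, and let $N>S$ be its number of vertices.

For each $(x,y)\in V(F)^2$, create a *cell*, which is a clique of $k$ nodes. Two cells are adjacent if they agree in one coordinate and are neighbors in $F$ in the other. Join adjacent cells completely. For each ordered pair $(e,f)$ of edges of $F$, add a *square node*. Join it to all nodes in the four cells of $e\times f$, which we call its *corners*.

There are $k^2N^2/4$ square nodes and $kN^2$ cell nodes. Since $k\ge4$, at least half of all nodes are square nodes, and $n\le k^2N^2/2$. Each cell is adjacent to $2k$ cells and is a corner of $k^2$ squares. Thus $d_{\max}+1=3k^2+k\le4k^2$.

**Growth.** For $r\ge1$, the ball $B_r(i)$ consists of whole cells and some square nodes. Let $\mathcal C_r$ be its set of cells. We claim that every cell of $\mathcal C_{r+1}$ equals or is adjacent to a cell of $\mathcal C_r$.

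Only a cell reached through a square node at distance $r$ needs checking. That square has a corner containing a node at distance $r-1$. This corner and its two adjacent corners lie in $\mathcal C_r$, and the fourth corner is adjacent to the latter two. This proves the claim.

Every square node in $B_{r+1}(i)$ has a corner in $\mathcal C_r$. Hence
$$
|B_{r+1}(i)|\le\big((2k+1)k+k^2\big)|\mathcal C_r|\le(3k+1)|B_r(i)| .
$$
Theorem 6 now gives $R_{\rm ind}\le28\cdot4k^2\cdot4k/n=448k^3/n$.

**Lower bound.** Fix a clustering and either kind of randomization. After exchanging the arms if necessary, any $t$ specified clusters are all treated with probability at most $2^{-t}$. Call a cluster *heavy* if it contains more than $S$ square nodes.

*Case 1: at least half of the square nodes lie in heavy clusters.* For each heavy cluster, form a treatment group with a single block consisting of its square nodes. This block is unseen with probability at least $1/2$, and $v(1,0)=1/4$. The blocks contain at least $n/4$ nodes in total, and each has size greater than $S$. Lemma 3 gives risk at least $S/(32n)$, which exceeds the required bound.

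*Case 2: at least half of the square nodes lie in other clusters.* The squares in one such cluster lie in $E_1\times E_2$, where $E_1,E_2$ are sets of at most $S$ edges. By the girth assumption, both sets are forests. Root their components and send each edge to its endpoint farther from the root. This gives injections $\phi_j:E_j\to V(F)$ with $\phi_j(e)\in e$. The map
$$
(e,f)\longmapsto(\phi_1(e),\phi_2(f))
$$
assigns a different corner to each square of the cluster.

For a cell $Q$, let $t(Q)$ count the clusters containing a square node with corner $Q$. The injections show that $\sum_Qt(Q)\ge k^2N^2/8$. Since $t(Q)\le k^2$, the number $M$ of cells with $t(Q)\ge k^2/16$ is at least $N^2/16$.

Use these cells as the blocks of one treatment group. Each is seen with probability at most $\varepsilon=2^{-k^2/16}\le1/2$. Also $M\varepsilon\ge2$, because $N>2^{k^2}$, and $k^2M\ge n/8$. Lemma 3 and Jensen's inequality give risk at least
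$$
\frac{k^2}{n^2}\,v(M,M\varepsilon)\ge\frac{k^2M}{24\varepsilon n^2}\ge\frac{2^{k^2/16}}{192\,n}.
$$
This proves the theorem. ∎

### Proof of Theorem 1

Theorem 9 and Lemma 2 give $R_{\rm fix}\le2^{T+2}\kappa^5R^*$. Since $\kappa\le d$, this proves the first upper bound. For the first lower bound, apply Theorem 10 with
$$
k=\left\lfloor\min\{\sqrt d/2,\ (\kappa-1)/3\}\right\rfloor
$$
and use $R^*\le R_{\rm ind}$. For large $\kappa_0$, the polynomial factor in $k$ is absorbed into the exponential.

The second upper bound is part of Theorem 6. For the second lower bound, apply Theorem 8 with $b=m=1$ and a prime $q$ between $\kappa/3$ and $\kappa-1$, which exists by Bertrand's postulate. The last row is Theorem 7. ∎
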